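# Sharp Bounds for Lipschitz-Minimal Interpolation: Exact Worst-Case Error and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Oliveira, Wang, Manchester and Sontag proved that interpolants of nearly minimal Lipschitz constant, fitted to $N$ uniform samples on $[0,1]^n$, have uniform error $O((\log N/N)^{1/n})$. This note strengthens their theorem in two ways. First, the error of the worst such interpolant is determined up to a factor $1+o(1)$ for every Lipschitz target, also for non-uniform densities and on manifolds. Second, an explicit interpolant with exactly minimal Lipschitz constant is shown to converge polynomially faster whenever the target has a Hölder gradient. Its exponent is optimal among such interpolants for every smoothness and every $n\ge2$. For smooth targets it equals $\min\{8/(5n-1),\,3/(2n-1)\}$. We also find the order of the smallest slack in the Lipschitz constant that restores the unconstrained minimax rate.

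## I. Introduction

An overparameterized model can fit a finite dataset in many ways, so its generalization depends on which fit is chosen. Minimizing the Lipschitz constant is an attractive rule, since that constant also bounds the sensitivity of the model to perturbations. The rule rests on the extension formulas of McShane and Whitney [2], and it has been used in optimal recovery [3] and classification [4].

De Oliveira, Wang, Manchester and Sontag [1] recently analyzed this rule under random sampling. Let $g$ be $l_g$-Lipschitz on $[0,1]^n$. Let $f$ fit $N$ uniform samples of $g$ within a tolerance $\varepsilon$ exceeding the noise level, with Lipschitz constant within $\rho>0$ of the minimum. Their main result [1, Theorem 3] is that, for large $N$ and with probability at least $1-\delta$,

$$\|f-g\|_\infty\le(2l_g+\rho)\,k_1\Big(\frac{\log(k_2N/\delta)}{N}\Big)^{1/n}+2\varepsilon, \tag{1}$$

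where $k_1,k_2$ depend on $n$. The proof uses a covering radius estimate from [5]. Penrose's limit law for that radius [6] identifies the best constant such a proof can give, but not the actual error.

Without a Lipschitz constraint, targets of smoothness $s$ can be recovered from exact random samples at the minimax rate $(\log N/N)^{s/n}$ [7], [8]. Lipschitz-constrained estimators under stochastic noise are studied in [9], [10], with rates proved when the imposed bound is at least $l_g$. Lipschitz minimization lies on the other side of that threshold. Its optimal value is typically below $l_g$, so that $g$ itself is excluded. Estimation of $l_g$ from difference quotients has been studied [11], [12], but we know of no result that determines the approximation error caused by this deficit.

Our first contribution, Theorem 1, replaces (1) by an asymptotically exact bound under weaker hypotheses. For $C^1$ targets, Corollary 1 evaluates the limiting constant. It shows that smoothness does not in general improve the rate of the worst interpolant.

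Our main result, Theorem 2, concerns the best interpolant. For $n\ge2$ and $s>1$, put $\sigma=\min\{s,2\}$ and

$$\alpha_1=\frac{4\sigma}{(n-1)\sigma+3n+1},\qquad \alpha_2=\frac{2\sigma-1}{(n-1)\sigma+1},\qquad \alpha=\min\{\alpha_1,\alpha_2\}. \tag{2}$$

From exact samples of $g\in C^s$ we construct an interpolant with exactly minimal Lipschitz constant and error $O(N^{-\alpha})$, up to a logarithm at one critical value of $\sigma$. Theorem 3 shows that no choice of minimizer gives a larger exponent. One always has $1/n<\alpha<s/n$. For smooth targets, the exponent in (1) rises from $1/2$ to $8/9$ when $n=2$, and from $1/3$ to $4/7$ when $n=3$. Moreover, the rate $(\log N/N)^{s/n}$ becomes attainable precisely when $\rho$ reaches the order $N^{-\beta}$, where

$$\beta=\frac{4(\sigma-1)}{(n-1)\sigma+3n+1}.$$

Section IV transfers these results to neural networks.

## II. Theoretical Setup and Preliminaries

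### A. Preliminary definitions

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the open ball, and $v_n$ for the volume of the unit ball. The domain $\mathcal D\subset\mathbb R^n$ is compact. The generator $g:\mathcal D\to\mathbb R$ has Lipschitz constant $l_g$, and $\mathcal L(f,g)=\sup_{\mathcal D}|f-g|$.

For $s>1$, write $s=k+b$ with $k$ an integer and $0<b\le1$. On the cube, $|g|_s$ is the largest of the sup norms of the partial derivatives of orders $1,\dots,k$ and the $b$-Hölder seminorms of those of order $k$. We write $g\in C^s$ if $|g|_s<\infty$.

A dataset consists of inputs $x_1,\dots,x_N\in\mathcal D$, with $N\ge2$, and labels satisfying $|y_i-g(x_i)|\le\bar\varepsilon$. The labels are otherwise arbitrary. The covering radius is $h=\max_{x\in\mathcal D}\min_i|x-x_i|$.

### B. Problem statement

For a tolerance $\varepsilon\ge\bar\varepsilon\ge0$, call $f$ *feasible* if $|f(x_i)-y_i|\le\varepsilon$ for all $i$. Let $l^*$ be the least Lipschitz constant of a feasible function. For $\rho\ge0$, define

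$$\mathcal A_\rho=\{f\text{ feasible}:\ \operatorname{Lip}(f)\le l^*+\rho\}.$$

Thus $\mathcal A_0$ is the set of Lipschitz-minimal interpolants. The following description is classical [2], [3].

**Lemma 1.** *We have*

$$l^*=\max_{x_i\ne x_j}\frac{(|y_i-y_j|-2\varepsilon)_+}{|x_i-x_j|}\le\max_{x_i\ne x_j}\frac{|g(x_i)-g(x_j)|}{|x_i-x_j|}\le l_g. \tag{3}$$

*With $L=l^*+\rho$, the envelopes*

$$f^+(x)=\min_i\big(y_i+\varepsilon+L|x-x_i|\big),\qquad f^-(x)=\max_i\big(y_i-\varepsilon-L|x-x_i|\big)$$

*belong to $\mathcal A_\rho$. An $L$-Lipschitz function $f$ lies in $\mathcal A_\rho$ if and only if $f^-\le f\le f^+$.*

*Proof.* Every feasible function has Lipschitz constant at least the first maximum in (3). If $L$ is at least that maximum, then $f^\pm$ are $L$-Lipschitz and $|f^\pm(x_j)-y_j|\le\varepsilon$ for all $j$. The remaining claims follow from the triangle inequality. ∎

To measure how far $g$ is from being $L$-Lipschitz, put

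$$F_L(x,z)=g(x)-g(z)-L|x-z|,\qquad \Delta(L)=\max_{\mathcal D\times\mathcal D}F_L.$$

The *excess* $\Delta$ is continuous and nonincreasing, and it vanishes for $L\ge l_g$.

**Lemma 2.** *Let $L=l^*+\rho$. Then: (i) every $f\in\mathcal A_\rho$ satisfies $\mathcal L(f,g)\ge\Delta(L)/2$; and (ii) for any bounded $\tilde g$, the function*

$$\hat f=\min\{f^+,\max\{f^-,P\}\},\qquad P(x)=\inf_{z\in\mathcal D}\big(\tilde g(z)+L|x-z|\big), \tag{4}$$

*lies in $\mathcal A_\rho$ and satisfies $\mathcal L(\hat f,g)\le\Delta(L)+\mathcal L(\tilde g,g)$.*

*Proof.* An $L$-Lipschitz $f$ satisfies $F_L\le2\mathcal L(f,g)$, which gives (i).

For (ii), $P$ is $L$-Lipschitz, so $\hat f\in\mathcal A_\rho$ by Lemma 1. With $\eta=\mathcal L(\tilde g,g)$, the definition of $\Delta$ gives

$$g-\Delta(L)-\eta\le P\le g+\eta,\qquad f^+\ge g-\Delta(L),\qquad f^-\le g+\Delta(L).$$

Now use $\min\{f^+,P\}\le\hat f\le\max\{f^-,P\}$. ∎

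## III. Lipschitz-Minimal Interpolation

### A. The worst interpolant under random sampling

In this subsection $\mathcal D$ is connected, and the inputs are i.i.d. from a probability measure $\mu$ on $\mathcal D$. We assume that, for some $a,A,d>0$,

$$\min\{1,ar^d\}\le\mu(B(x,r))\le Ar^d\qquad(x\in\mathcal D,\ r>0). \tag{5}$$

The uniform measure on the cube satisfies (5) with $d=n$ and $a=n^{-n/2}$. Condition (5) also holds for densities bounded above and away from zero on a convex body, or on a compact connected $d$-dimensional submanifold.

Given the inputs, let $E_N$ be the supremum of $\mathcal L(f,g)$ over all labels and all $f\in\mathcal A_\rho$. Put $\Lambda=l_g+\rho$, $K=2l_g+\rho$ and $u_N=(\log N/N)^{1/d}$. We exclude the trivial case $K=0$. Define

$$q_\pm(x,z)=\Lambda|z-x|\pm\big(g(z)-g(x)\big),\qquad S_\pm(x,t)=\{z\in\mathcal D:q_\pm(x,z)<t\}.$$

Each $q_\pm$ is $K$-Lipschitz in either variable, and

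$$\rho|z-x|\le q_\pm(x,z)\le K|z-x|. \tag{6}$$

The sets $S_\pm$ play the role that balls play in the covering and packing arguments of [5], [6]. A large error occurs when one of them contains no input.

**Lemma 3.** *Fix $g$, $\rho\ge0$ and $c_0>0$, and let $\varepsilon\to0$ as $N\to\infty$. Suppose that for each large $N$ there are a sign, a number $0<t=O(u_N)$, and deterministic points $z_j\in\mathcal D$ at mutual distances at least $2t/c_0$, such that*

$$q_\pm(z_j,z)\ge c_0|z-z_j|\ \text{ on }\mathcal D,\qquad \sum_j\exp\big(-N\mu(S_\pm(z_j,t))\big)\to\infty.$$

*Then $\mathbb P[E_N\ge\varepsilon+\bar\varepsilon+(1-\eta)t]\to1$ for every $\eta>0$.*

*Proof.* The sets $S_\pm(z_j,t)$ lie in the disjoint balls $B(z_j,t/c_0)$, so their measures satisfy $p_j=O(\log N/N)$. Let $W$ count those containing no input. Then $\mathbb EW=\sum_j(1-p_j)^N\to\infty$. Since $1-p_i-p_j\le(1-p_i)(1-p_j)$, we also have $\operatorname{Var}W\le\mathbb EW$. Hence, with probability tending to one, some $S_\pm(z_j,t)$ contains no input.

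Take the labels $y_i=g(x_i)\pm\bar\varepsilon$. Since $\mu$ has full support and $\varepsilon\to0$, (3) gives $l^*\to l_g$ in probability. When $l_g-l^*\le c_0$,

$$\begin{aligned}\pm\big(f^\pm(z_j)-g(z_j)\big)&=\varepsilon+\bar\varepsilon+\min_i\big[q_\pm(z_j,x_i)-(l_g-l^*)|x_i-z_j|\big]\\&\ge\varepsilon+\bar\varepsilon+\Big(1-\frac{l_g-l^*}{c_0}\Big)t.\qquad∎\end{aligned}$$

For $0<\delta\le1$, define the deterministic quantities

$$\Phi_N(t)=N\sum_\pm\int_{\mathcal D}\exp\big(-N\mu(S_\pm(x,t))\big)\,d\mu(x),\qquad t_N(\delta)=\inf\{t>0:\Phi_N(t)\le\delta\}.$$

**Theorem 1.** *Let $g$ be any Lipschitz function and assume (5). Then:*

*(i) for all $N\ge2$ and $\rho\ge0$, with probability at least $1-\delta$,*

$$E_N\le\varepsilon+\bar\varepsilon+\min\Big\{t_N(\delta)+K(aN)^{-1/d},\ \ 2K\Big(\frac{\log(2N/\delta)}{aN}\Big)^{1/d}\Big\};$$

*(ii) if $\rho>0$ is fixed and $\varepsilon\to0$ at any speed, then $t_N(1)$ is of order $u_N$, and*

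$$\frac{E_N-\varepsilon-\bar\varepsilon}{t_N(1)}\longrightarrow1\quad\text{in probability.}$$

*Proof.* (i) Put $G_\pm(x)=\min_iq_\pm(x,x_i)$. By Lemma 1, $E_N\le\varepsilon+\bar\varepsilon+\max_{x,\pm}G_\pm(x)$.

Let $\tau=(aN)^{-1/d}$. If $\max G_\pm\ge t+K\tau$, then $G_\pm\ge t$ on a ball of radius $\tau$, which has measure at least $1/N$. By Fubini's theorem,

$$\mathbb E\,\mu\{G_\pm\ge t\}=\int\big(1-\mu(S_\pm(x,t))\big)^N d\mu(x).$$

Markov's inequality therefore gives

$$\mathbb P\Big[\max_{x,\pm}G_\pm(x)\ge t+K\tau\Big]\le\Phi_N(t). \tag{7}$$

Letting $t\downarrow t_N(\delta)$ proves the first bound.

If $\log(2N/\delta)\le N$, then (5) and (6) give $t_N(\delta)\le K(\log(2N/\delta)/(aN))^{1/d}$, so the first bound implies the second. Otherwise the second holds surely, because (5) forces $\operatorname{diam}\mathcal D\le a^{-1/d}$.

(ii) Write $t_N=t_N(1)$. By (5) and (6), $\Phi_N(t)\ge2N\exp(-NA(t/\rho)^d)$. Together with the preceding paragraph, this shows that $t_N$ is of order $u_N$.

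Let $0<t<t'$ be small. The function $q_\pm(x,\cdot)$ is continuous, vanishes at $x$, and reaches at least $\rho\operatorname{diam}\mathcal D/2$. Since $\mathcal D$ is connected, it equals $(t+t')/2$ at some point. The part of $\mathcal D$ within distance less than $(t'-t)/(2K)$ of that point lies in $S_\pm(x,t')\setminus S_\pm(x,t)$. Hence

$$\Phi_N(t')\le\exp\Big(-Na\Big(\frac{t'-t}{2K}\Big)^d\Big)\Phi_N(t).$$

Fix $\eta\in(0,1)$. By definition, $\Phi_N((1+\eta/2)t_N)\le1<\Phi_N((1-\eta/2)t_N)$. So for some $c>0$ and all large $N$,

$$\Phi_N((1+\eta)t_N)\le N^{-c},\qquad\Phi_N((1-\eta)t_N)\ge N^c.$$

The first inequality and (7) give the upper bound, since $\tau=o(t_N)$.

For the lower bound, set $t=(1-\eta)t_N$. Choose the sign for which $w(x)=\exp(-N\mu(S_\pm(x,t)))$ has integral at least $N^{c-1}/2$. Select points greedily: take $z_j$ in the remaining part of $\mathcal D$, with $w(z_j)$ at least half the supremum of $w$ there, and delete $B(z_j,2t/\rho)$. The process ends by compactness, and

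$$N^{c-1}/2\le\int w\,d\mu\le2A(2t/\rho)^d\sum_jw(z_j).$$

Since $t^d=O(\log N/N)$, the sum tends to infinity. Lemma 3 with $c_0=\rho$ completes the proof. ∎

On the cube, part (i) gives (1) with $k_1=2\sqrt n$ and $k_2=2$ for every $N\ge2$. Part (ii) identifies the true error, including its noise term.

For differentiable generators the limit can be evaluated. Let $\Gamma$ be a closed face of the cube, the cube itself included. Let $T_\Gamma$ be the cone of vectors $u$ with $u_i\ge0$ when the $i$th coordinate is identically $0$ on $\Gamma$, and $u_i\le0$ when it is identically $1$. Define

$$V_\Gamma(p)=\operatorname{vol}\{u\in T_\Gamma:\Lambda|u|+p\cdot u<1\}\in(0,\infty],$$

$$C(g,\rho)^n=\sup_{\Gamma,\ x\in\Gamma,\ \pm}\ \frac{\dim\Gamma}{n\,V_\Gamma(\pm\nabla g(x))}.$$

**Corollary 1.** *Let $\mu$ be uniform on $[0,1]^n$ and let $g$ be continuously differentiable. If $\rho\ge0$ is fixed and $\varepsilon\to0$, then $(E_N-\varepsilon-\bar\varepsilon)/u_N\to C(g,\rho)$ in probability.*

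*Proof.* *Upper bound.* First let $\rho>0$, and take $t=cu_N$ with $c>C(g,\rho)$. Given $x$, round to $0$ or $1$ each coordinate within $t/\rho$ of that value. This gives a point $x'$ in the face $\Gamma$ on which exactly those coordinates are fixed. Let $k=\dim\Gamma$.

For $u\in T_\Gamma$ with $|u|<t/\rho$, we have $x+u\in\mathcal D$ and, uniformly,

$$q_\pm(x,x+u)=\Lambda|u|\pm\nabla g(x')\cdot u+o(t).$$

Hence $\mu(S_\pm(x,t))\ge(1-o(1))t^nV_\Gamma(\pm\nabla g(x'))$. The points assigned to $\Gamma$ have volume at most $(t/\rho)^{n-k}$. Their contribution to $\Phi_N(t)$ is therefore at most

$$N^{\,k/n-c^n\inf_{x'\in\Gamma,\pm}V_\Gamma(\pm\nabla g(x'))+o(1)}\longrightarrow0.$$

This includes $k=0$, because $V_\Gamma\ge v_n(2K)^{-n}$. Now apply (7).

For $\rho=0$, note that $E_N$ is nondecreasing in $\rho$. By Fatou's lemma, $1/V_\Gamma(p)$ is upper semicontinuous in $(\rho,p)$. Compactness gives $\limsup_{\rho\downarrow0}C(g,\rho)\le C(g,0)$, and the upper bound follows.

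*Lower bound.* We always have $E_N\ge\varepsilon+\bar\varepsilon$: take $y_i=g(x_i)+\bar\varepsilon$ and evaluate $f^+$ at an input with the smallest label. So assume $0<c<C(g,\rho)$, and set $t=cu_N$.

Choose a face $\Gamma$ of dimension $k$, a point $x'\in\Gamma$, a sign, and $\eta\in(0,1)$ such that $p=\pm\nabla g(x')$ satisfies

$$c^n(1-\eta)^{-n}V_\Gamma(p)<k/n.$$

The function $H(u)=\Lambda|u|+p\cdot u$ is nonnegative and subadditive. If it vanished on a ray of $T_\Gamma$, then $V_\Gamma(p)$ would be infinite. So $H(u)\ge c_1|u|$ on $T_\Gamma$ for some $c_1>0$.

Choose $b>0$ with $|\nabla g-\nabla g(x')|\le\eta c_1$ on $\mathcal D\cap B(x',2b)$. For $z\in\Gamma\cap B(x',b)$ we have $\mathcal D-z\subset T_\Gamma$, and

$$q_\pm(z,z+u)\ge(1-\eta)H(u)\qquad(|u|\le b,\ z+u\in\mathcal D).$$

Since $q_\pm(z,\cdot)$ is nondecreasing along rays from $z$, there is $c_0>0$ with $q_\pm(z,z+u)\ge c_0|u|$ throughout $\mathcal D$. For small $t$ it follows that $\mu(S_\pm(z,t))\le(1-\eta)^{-n}t^nV_\Gamma(p)$. There are $N^{k/n-o(1)}$ such points $z$ at mutual distances at least $2t/c_0$, so Lemma 3 applies. ∎

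For $g=0$, $\rho=1$ and $\varepsilon=0$ we have $E_N=h$. The corollary then reduces to the in-probability form of Penrose's law $h/u_N\to c_n=(2^{n-1}/(nv_n))^{1/n}$ [6].

The best constant available from the argument of [1] is thus $Kc_n$. For every nonconstant $C^1$ generator, $C(g,\rho)$ is strictly smaller, since $V_\Gamma>2^{k-n}v_nK^{-n}$ on faces of dimension $k\ge1$ and the supremum is attained. On the other hand, $C(g,0)>0$ unless $|\nabla g|$ is constant. A faster rate therefore requires a choice among the minimizers.

### B. Selecting a faster interpolant

From now on $\mathcal D=[0,1]^n$ with $n\ge2$, and the inputs are i.i.d. uniform. We apply (4) to a local polynomial fit.

Fix an integer $k_0\ge1$ and put $K_0=8nk_0^2$. If $K_0h>1$, let $\tilde g\equiv y_1$. Otherwise divide $\mathcal D$ into closed cubes of side $b=1/\lfloor1/(K_0h)\rfloor\in[K_0h,2K_0h]$. On each cube, let $\tilde g$ be a polynomial of degree at most $k_0$ that minimizes the largest residual at the inputs in that cube. Ties and shared boundaries are resolved arbitrarily.

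The next lemma is the standard norming-set argument; see [13, Chapter 3].

**Lemma 4.** *If $1<s\le k_0+1$ and $|g|_s\le M$, then $\mathcal L(\tilde g,g)\le CMh^s+4\bar\varepsilon$, where $C=C(n,k_0)$.*

*Proof.* If $K_0h>1$, the error is at most $nM+\bar\varepsilon$, which suffices. Otherwise let $Q$ be one of the cubes. Every point of $Q$ is within $2\sqrt n\,h$ of an input in $Q$.

For a polynomial $p$ of degree at most $k_0$, Markov's polynomial inequality gives $|\nabla p|\le2\sqrt n\,k_0^2b^{-1}\max_Q|p|$ on $Q$. Hence $\max_Q|p|\le2\max_{x_i\in Q}|p(x_i)|$.

A Taylor polynomial $p_0$ approximates $g$ on $Q$ within $\eta=CMh^s$. The fitted polynomial therefore has residuals at most $\eta+\bar\varepsilon$. It differs from $p_0$ by at most $2(\eta+\bar\varepsilon)$ at the inputs in $Q$, and so by at most $4(\eta+\bar\varepsilon)$ on $Q$. ∎

The main difficulty is to bound the excess $\Delta(l^*)$. For $\delta\in(0,1)$, put

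$$\lambda=\frac{\log(6/\delta)}{N},\qquad s_*=\frac32+\frac2{n-1},\qquad J_N=\begin{cases}\log N,&\sigma=s_*,\\1,&\sigma\ne s_*.\end{cases}$$

**Proposition 1.** *Let $1<\sigma\le2$. Suppose that $|\nabla g|\le M$ and $|\nabla g(x)-\nabla g(z)|\le M|x-z|^{\sigma-1}$ on $\mathcal D$. There is $C=C(n,\sigma)$ such that, with probability at least $1-\delta/2$ and for all labels,*

$$l_g-l^*\le C\big(M\lambda^\beta+M^{1/\sigma}\varepsilon^{1-1/\sigma}\big),\qquad\Delta(l^*)\le C\big(M\lambda^\alpha J_N+\varepsilon\log N\big).$$

The full proof is in the Appendix. It shows that a large excess forces, at some length scale, a set of steep pairs too large for the sample to miss.

**Theorem 2.** *Let $1<s\le k_0+1$ and $|g|_s\le M$. Let $\hat f\in\mathcal A_\rho$ be given by (4) with the fit $\tilde g$ above. There is $C=C(n,s,k_0)$ such that, for all $N\ge2$ and $\delta\in(0,1)$, the following hold with probability at least $1-\delta$:*

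*(i) for every $\rho\ge0$, including $\rho=0$,*

$$\mathcal L(\hat f,g)\le CM\Big(\frac{\log(6/\delta)}{N}\Big)^{\alpha}J_N+C\varepsilon\log N;$$

*(ii) if $\rho\ge C\big(M\lambda^\beta+M^{1/\sigma}\varepsilon^{1-1/\sigma}\big)$, then*

$$\mathcal L(\hat f,g)\le CM\Big(\frac{\log(2N/\delta)}{N}\Big)^{s/n}+4\bar\varepsilon.$$

*Proof.* Apply Theorem 1(i) to the zero generator with $\rho=1$ and $\varepsilon=0$. With probability at least $1-\delta/2$, this gives $h^n\le C\log(2N/\delta)/N$. We intersect this event with that of Proposition 1, which applies with $\sigma=\min\{s,2\}$ and a constant multiple of $M$. By Lemmas 2 and 4,

$$\mathcal L(\hat f,g)\le\Delta(l^*+\rho)+CMh^s+4\bar\varepsilon.$$

Under the hypothesis of (ii), $l^*+\rho\ge l_g$, so the first term vanishes.

For (i), use $\Delta(l^*+\rho)\le\Delta(l^*)$ and $h^s\le C\lambda^\alpha$. When $\lambda\le1$, the latter inequality follows from $h^n\le C(\lambda+\log N/N)$, $\lambda\ge1/N$ and $\alpha<s/n$. When $\lambda>1$, it follows from $h\le\sqrt n$. ∎

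The construction does not use $s$, $M$ or $l_g$. Since $\hat f\in\mathcal A_\rho$, it also satisfies Theorem 1(i) when $g$ is merely Lipschitz. For a fixed $\rho>0$, as in [1], part (ii) applies once $N$ is large and $\varepsilon$ is small.

### C. Optimality of the exponents

The two exponents in (2) come from two obstructions, one at a vertex of the cube and one along an edge. Both apply even to a selection rule that knows $g$.

**Theorem 3.** *Let $n\ge2$ and $s>1$. There are fixed functions $g_1,g_2\in C^s$, polynomials if $s\ge2$, with the following property. For each $\delta\in(0,1)$ there is $c>0$ such that, for every $N\ge2$, each statement below holds with probability at least $1-\delta$, for all $\varepsilon\ge\bar\varepsilon\ge0$ and all labels:*

*(i) if $g=g_1$ and $0\le\rho\le cN^{-\beta}$, every $f\in\mathcal A_\rho$ has $\mathcal L(f,g)\ge cN^{-\alpha_1}$;*

*(ii) if $g=g_2$, every $f\in\mathcal A_0$ has $\mathcal L(f,g)\ge cN^{-\alpha_2}$.*

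*Proof.* Constants $C$ depend only on $n$ and $\sigma$, and $0<r\le1$.

(i) Let $e=(1,\dots,1)/\sqrt n$ and $t=e\cdot x\in[0,\sqrt n]$. Set

$$g_1=t-\frac{t^\sigma}{\sigma\sqrt n},\qquad\eta=r^{\sigma-1}.$$

The absolute difference quotient at a pair $(x,z)$ is a product of two numbers in $[0,1]$. One is $|e\cdot(x-z)|/|x-z|$. The other is the mean of $1-t^{\sigma-1}/\sqrt n$ on the segment $[x,z]$.

Suppose the quotient exceeds $1-\eta$, so that both factors do. Since $t$ is nonnegative and affine, the mean of $t^{\sigma-1}$ on the segment is at least $(\max t)^{\sigma-1}/\sigma$. Thus $\max t\le Cr$, and $|x|,|z|\le Cr$ because $|x|\le\sqrt n\,e\cdot x$ on $\mathcal D$. The first factor then confines the component of $x-z$ orthogonal to $e$ to length $Cr\sqrt\eta$.

These pairs therefore have $2n$-dimensional volume at most

$$Cr^{n+1}(r\sqrt\eta)^{n-1}=Cr^{((n-1)\sigma+3n+1)/2}.$$

Take $r=c'N^{-4/((n-1)\sigma+3n+1)}$ with $c'$ small. By a union bound, with probability at least $1-\delta$ no pair of inputs is of this kind. Then $l^*\le1-\eta$ by (3).

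If $\rho\le\eta/2$, testing the pair $(\tau e,0)$ with $\tau=4^{-1/(\sigma-1)}r$ gives

$$\Delta(l^*+\rho)\ge\eta\tau/2-\tau^\sigma=\eta\tau/4.$$

Here $\eta$ is a constant multiple of $N^{-\beta}$, and $\eta\tau$ is a constant multiple of $N^{-\alpha_1}$. Lemma 2(i) gives the claim.

(ii) Now let $t$ be the first coordinate and $Z$ the sum of the others. Put

$$\psi=Z(t+Z)^{\sigma-1}+t^{2\sigma-1}.$$

The first term is homogeneous of degree $\sigma$ and smooth where $t+Z>0$. Hence $\psi\in C^\sigma$ on $\mathcal D$, and $\psi$ is a polynomial if $\sigma=2$. We have

$$\psi_t=(\sigma-1)Z(t+Z)^{\sigma-2}+(2\sigma-1)t^{2\sigma-2},\qquad0\le\psi_Z\le2(t+Z)^{\sigma-1}.$$

Considering $Z\le t$ and $Z>t$ separately gives $(t+Z)^{2\sigma-2}\le C\psi_t$. Since $\psi_t$ is bounded, there is $c_1\in(0,1]$ with $c_1|\nabla\psi|^2\le\psi_t$. Set $g_2=t-c_1\psi$. Then

$$|\nabla g_2|^2\le1-c_1\psi_t,\qquad\text{so}\qquad|\nabla g_2|\le1-c_1\psi_t/2.$$

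Let $\eta=r^{2\sigma-2}$, and suppose an absolute difference quotient exceeds $1-\eta$. Then $\psi_t\le4\eta/c_1$ on at least half of the corresponding segment. At those points $t\le Cr$. Also $Z\le Cr^\sigma$ there, for the following reasons:

- If $Z\le t$, then $Z\le C\eta(t+Z)^{2-\sigma}\le Cr^\sigma$.
- If $Z>t$, then $Z^{\sigma-1}\le C\eta$, so $Z\le Cr^2\le Cr^\sigma$.

A nonnegative affine function bounded by $b$ on half of a segment is bounded by $2b$ on all of it. So both endpoints lie in $\{t\le Cr,\ Z\le Cr^\sigma\}$, a set of volume at most $Cr^{(n-1)\sigma+1}$.

Take $r=c'N^{-1/((n-1)\sigma+1)}$ with $c'$ small. With probability at least $1-\delta$ this set contains no input, and then $l^*\le1-\eta$. Testing the pair $((\tau,0,\dots,0),0)$ with $\tau=2^{-1/(2\sigma-2)}r$ gives

$$\Delta(l^*)\ge\eta\tau-\tau^{2\sigma-1}=\eta\tau/2.$$

This is a constant multiple of $N^{-\alpha_2}$, and Lemma 2(i) applies again. ∎

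### D. Discussion

For exact interpolation and fixed $\delta$, Theorems 2 and 3 match up to constants whenever $\sigma\ne s_*$. The vertex determines the rate for $\sigma<s_*$, and the edge for $\sigma>s_*$. Smoothness beyond $s=2$ does not improve the exponent, because the obstructions are then polynomials.

The theorems also locate a threshold in the slack. For $\rho\le cN^{-\beta}$ the error can be forced to be of order at least $N^{-\alpha_1}$. For $\rho\ge CN^{-\beta}$ it falls to the polynomially smaller rate $(\log N/N)^{s/n}$, which is optimal among all estimators [7], [8].

Two logarithmic factors are not shown to be necessary. One is $J_N$ at $\sigma=s_*$, which can occur only for $n\ge5$. The other multiplies $\varepsilon$ in Theorem 2(i).

## IV. Neural Network Implementation

Restricting $\mathcal A_\rho$ to neural networks, or to the dense classes considered in [1], changes neither the supremum nor the infimum of the error.

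**Proposition 2.** *Let $\mathcal D=[0,1]^n$. Then: (i) for every $\rho\ge0$ and $\varepsilon\ge\bar\varepsilon$, the ReLU networks in $\mathcal A_\rho$ are uniformly dense in $\mathcal A_\rho$; and (ii) if $\rho>0$, $\varepsilon>\bar\varepsilon$, and $L_0$ is dense in $C^1(\mathcal D)$ for the norm $\|f\|_\infty+\|\nabla f\|_\infty$, then $L_0\cap\mathcal A_\rho$ is uniformly dense in $\mathcal A_\rho$.*

*Proof.* (i) Neumayer et al. [14, Section 2] prove that any finite scalar dataset with distinct inputs is interpolated by a minimum of maxima of finitely many affine functions, with Lipschitz constant equal to the largest difference quotient. Such a function is a ReLU network. Apply this to the values of $f\in\mathcal A_\rho$ on the inputs together with an $\eta$-net of $\mathcal D$. The result lies in $\mathcal A_\rho$ and is within $2(l^*+\rho)\eta$ of $f$.

(ii) Let $f^*\in\mathcal A_0$. For small $\theta>0$, the function $f_0=(1-\theta)f^*+\theta g$ has residuals strictly below $\varepsilon$ and Lipschitz constant strictly below $l^*+\rho$. The same then holds for $(1-\eta)f+\eta f_0$, for any $f\in\mathcal A_\rho$ and $0<\eta<1$.

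As in [1], extend this function to $\mathbb R^n$ and mollify it, neither of which increases its Lipschitz constant. Then approximate it in $C^1$ by an element of $L_0$. Sufficiently fine approximations preserve both strict inequalities, and $\eta$ is arbitrary. ∎

The proposition concerns true Lipschitz constants. It makes no claim about network size or layerwise certificates.

## V. Conclusions

We determined the generalization error of Lipschitz-minimal interpolation at both ends of the solution set. The worst near-minimal interpolant follows an exact law that depends on the target. A suitably selected exact minimizer converges with the larger exponent $\alpha$ of (2), which is optimal, and a slack of order $N^{-\beta}$ is necessary and sufficient to reach the unconstrained rate.

Open problems include the two logarithms noted in Section III-D, the optimal exponent on domains with curved boundary, and vector-valued targets.

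## Appendix: Proof of Proposition 1

By scaling, assume $M=1$, so that $l_g\le1$. Put $\kappa=4\varepsilon$. Constants $C$ depend only on $n$ and $\sigma$. For $x,x+u\in\mathcal D$, a unit vector $e$, and $\tau>0$, we will use

$$|g(x+u)-g(x)-\nabla g(x)\cdot u|\le|u|^\sigma,\qquad|\tau e+u|\le\tau+e\cdot u+\frac{|u|^2}{2\tau}. \tag{8}$$

### A. Detectable levels

Let $\nu\ge1$ and $B=4\sqrt n\,\nu$. Call $L\ge0$ *$\nu$-detectable* if there is a random pair $(X,Y)$ in $\mathcal D\times\mathcal D$ such that:

- both marginal densities are at most $B$;
- the joint density is at most $B^2$;
- $\mathbb P[F_L(X,Y)>\kappa]\ge1/8$.

**Claim 1.** *If $L$ is $\nu$-detectable, then with probability at least $1-\exp(1-N/(130B))$ some pair of inputs has $F_L(x_i,x_j)>\kappa$. In that case $l^*>L$ for all labels.*

*Proof.* Let $\pi$ be the density of $(X,Y)$ conditioned on $F_L>\kappa$. It is at most $8B^2$, and its marginals are at most $8B$. Put $m=\lceil64B\rceil$. For a block of $2m$ inputs, consider

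$$W=m^{-2}\sum_{i,j\le m}\pi(x_i,x_{m+j}).$$

Then $\mathbb EW=1$. Grouping the terms of $W^2$ by their shared indices gives

$$\mathbb P[W=0]\le\operatorname{Var}W\le\frac{16B}{m}+\frac{8B^2}{m^2}\le\frac14+\frac1{512}<\exp(-1).$$

The sample contains at least $N/(130B)-1$ disjoint blocks, which proves the probability bound. Finally, $F_L(x_i,x_j)>4\varepsilon$ implies $y_i-y_j-2\varepsilon>L|x_i-x_j|$, so $l^*>L$ by (3). ∎

It remains to bound $l_g-L$ and $\Delta(L)$ at undetectable levels. Define

$$r_0=\nu^{-4/((n-1)\sigma+3n+1)},\qquad r_1=\nu^{-1/((n-1)\sigma+1)}.$$

Then $r_0\le r_1$. Fix $\nu_0\ge1$ so that $r_1\le1/18$ whenever $\nu\ge\nu_0$. In Sections B–D, assume that $\nu\ge\nu_0$ and that $L<l_g$ is not $\nu$-detectable.

For $r\in[r_0,r_1]$, put

$$w=(\nu r)^{-1/(n-1)},\qquad w_1=w\,(w/r^\sigma)^{1/3},\qquad w_2=w\,(w/r^\sigma)^{-1/3}.$$

The condition $r\le r_1$ is equivalent to $w\ge r^\sigma$, and $r\ge r_0$ is equivalent to $w_1\le r$. Thus $w_2\le w\le w_1\le r$. Direct calculation gives

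$$\omega(r):=w_1r^{\sigma-1}=\frac{w_2^2}{r}=\nu^{-4/(3(n-1))}\,r^{\frac23(\sigma-s_*)}. \tag{9}$$

In particular,

$$w_1^\sigma\le\omega(r),\qquad\omega(r_0)=r_0^\sigma=\nu^{-\alpha_1},\qquad\omega(r_1)=r_1^{2\sigma-1}=\nu^{-\alpha_2}.$$

We also need a density bound. Let $T$ be uniform on an interval of length at least $r/4$, and let $\xi$ be independent and uniform on a cube of side $b$. A line meets that cube in length at most $\sqrt n\,b$. Hence, for a unit vector $e$,

$$Te+\xi\ \text{ has density at most }\ \frac{4\sqrt n}{r\,b^{n-1}}. \tag{10}$$

For $z\in\mathcal D$, let $R_z$ be the diagonal matrix whose $i$th entry is $1$ if $z_i\le1/2$ and $-1$ otherwise. It maps the positive orthant to directions pointing into the cube from $z$.

For a unit-speed segment $\gamma(t)=\gamma(0)+te$ in $\mathcal D$, put $\varphi(t)=g(\gamma(t))-Lt$. Let $\operatorname{med}(I)$ be a median of $\varphi$ under the uniform distribution on an interval $I$.

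### B. Increments at one scale

**Claim 2.** *Let $r\in[r_0,r_1]$. Let $I',I$ be parameter intervals of $\gamma$, each of length at least $r/4$, with $r/2\le t-t'\le6r$ for all $t\in I$ and $t'\in I'$. Then*

$$\operatorname{med}(I)-\operatorname{med}(I')\le\kappa+C\omega(r).$$

*Proof.* Fix $z\in\gamma(I')$. Take independent uniform variables

$$T\in I,\qquad T'\in I',\qquad\xi\in R_z[w_1,2w_1]^n,\qquad\zeta\in[-w_2/2,w_2/2]^n,$$

and set

$$X=\gamma(T)+\xi+\zeta,\qquad Y=\gamma(T')+\xi.$$

These points and $\gamma(T)+\xi$ lie in $\mathcal D$, because $w_2\le w_1$ and $6r+3w_1\le1/2$.

By (10) and $w_1\ge w$, both marginal densities are at most $B$. Given $(T',\xi)$, the density of $X$ is at most $4\sqrt n/(rw_2^{n-1})$. So the joint density is at most $16n/(r^2(w_1w_2)^{n-1})=B^2$.

By Hölder continuity of $\nabla g$, the common shift $\xi$ changes $g(\gamma(T))-g(\gamma(T'))$ by at most $|\xi|(6r)^{\sigma-1}\le C\omega(r)$. Applying (8) to $\zeta$, and using (9) and $L\le1$, gives

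$$F_L(X,Y)\ge\varphi(T)-\varphi(T')+\big(\nabla g(\gamma(T)+\xi)-Le\big)\cdot\zeta-C\omega(r).$$

With probability at least $1/4$, both $\varphi(T)\ge\operatorname{med}(I)$ and $\varphi(T')\le\operatorname{med}(I')$. Given $(T,T',\xi)$, the term linear in $\zeta$ is nonnegative with probability at least $1/2$. So with probability at least $1/8$,

$$F_L(X,Y)\ge\operatorname{med}(I)-\operatorname{med}(I')-C\omega(r).$$

Since $L$ is not detectable, the right side is at most $\kappa$. ∎

This already bounds the slope deficit. Choose $z$ with $|\nabla g(z)|=l_g$, and let $e=\nabla g(z)/l_g$. Take a cube of side $3r_0$ in $\mathcal D$ containing $z$. It contains a segment of length $3r_0$ in direction $e$, on which $\varphi'\ge l_g-L-Cr_0^{\sigma-1}$. Claim 2 with $I'=[0,r_0]$ and $I=[2r_0,3r_0]$ gives

$$l_g-L\le C\big(r_0^{\sigma-1}+\kappa/r_0\big). \tag{11}$$

The level $L$ is also not $\nu'$-detectable for $\nu_0\le\nu'\le\nu$. Hence (11) holds with $r_0$ replaced by any $r\in[r_0,r_*]$, where $r_*$ is the value of $r_0$ at $\nu_0$. Taking $r=\max\{r_0,\kappa^{1/\sigma}\}$ gives

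$$l_g-L\le C\big(\nu^{-\beta}+\kappa^{1-1/\sigma}\big). \tag{12}$$

If $\kappa^{1/\sigma}>r_*$, then (12) holds trivially because $l_g\le1$.

### C. Increments along a long maximizing segment

Now let $\gamma:[0,R]\to\mathcal D$ be a segment with $F_L(\gamma(R),\gamma(0))=\Delta$, where $\Delta=\Delta(L)>0$.

**Claim 3.** *If $R>8r_1$, then*

$$\operatorname{med}([R-2r_1,R-r_1])-\operatorname{med}([r_1,2r_1])\le\kappa+\Delta/2+C\omega(r_1).$$

*Proof.* Write $r=r_1$, so that $w=w_1=w_2=r^\sigma$. Take independent uniform variables

$$T\in[R-2r,R-r],\quad T'\in[r,2r],\quad\xi\in R_{\gamma(R)}[0,w]^n,\quad\xi'\in R_{\gamma(0)}[0,w]^n.$$

Set $X=\gamma(T)+\xi$ and $Y=\gamma(T')+\xi'$. These are independent, with densities at most $B$ by (10). Since $2r+4w\le1/2$, they lie in $\mathcal D$, and so do $\gamma(T)+4\xi$ and $\gamma(T')+4\xi'$.

For each $t$, the numbers $F_L(\gamma(R),\gamma(t))$ and $F_L(\gamma(t),\gamma(0))$ sum to $\Delta$, and each is at most $\Delta$. So both are nonnegative.

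Put $p=\nabla g(\gamma(T))-Le$ and $p'=\nabla g(\gamma(T'))-Le$. By (8) and (9),

$$\Delta\ge F_L(\gamma(R),\gamma(T)+4\xi)\ge-4p\cdot\xi-C\omega(r),$$

$$\Delta\ge F_L(\gamma(T')+4\xi',\gamma(0))\ge4p'\cdot\xi'-C\omega(r).$$

Since $T-T'\ge4r$, another application of (8) gives

$$\begin{aligned}F_L(X,Y)&\ge\varphi(T)-\varphi(T')+p\cdot\xi-p'\cdot\xi'-C\omega(r)\\&\ge\varphi(T)-\varphi(T')-\Delta/2-C\omega(r).\end{aligned}$$

With probability at least $1/4$, $\varphi(T)-\varphi(T')$ is at least the difference of the medians. Undetectability of $L$ proves the claim. ∎

### D. Summation over scales

We have $\Delta=\varphi(R)-\varphi(0)$ and $\varphi'\le l_g-L$. By (11), $\varphi$ increases by at most $C(\omega(r_0)+\kappa)$ over any interval of length at most $8r_0$. This bounds $\Delta$ when $R<8r_0$.

Otherwise put $b_j=4^{-j}\min\{r_1,R/8\}$ for $0\le j\le J$, where $J$ is the last index with $b_J\ge r_0$. Let $I_j=[b_j,2b_j]$ and $I_j^*=[R-2b_j,R-b_j]$. We telescope $\varphi(R)-\varphi(0)$ through the medians on

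$$I_J,\ \dots,\ I_0,\ I_0^*,\ \dots,\ I_J^*.$$

- The two end increments are at most $C(\omega(r_0)+\kappa)$, because $2b_J<8r_0$.
- The increments from $I_{j+1}$ to $I_j$, and from $I_j^*$ to $I_{j+1}^*$, are bounded by Claim 2 with $r=b_j$.
- The increment from $I_0$ to $I_0^*$ is bounded by Claim 2 with $r=R/8$ if $R\le8r_1$, and by Claim 3 otherwise.

Therefore

$$\Delta\le\frac\Delta2+C\omega(r_0)+C\sum_{j=0}^J\big(\omega(b_j)+\kappa\big).$$

If $\sigma\ne s_*$, then (9) shows that $\sum_j\omega(b_j)$ is a geometric sum, bounded by $C\max\{\omega(r_0),\omega(r_1)\}=C\nu^{-\alpha}$. If $\sigma=s_*$, each term equals $\nu^{-\alpha}$. Since $J+1\le C\log(2\nu)$, for $\nu\le N$ we obtain in all cases

$$\Delta(L)\le C\big(\nu^{-\alpha}J_N+\kappa\log N\big). \tag{13}$$

### E. Completion of the proof

Choose $\nu=1/(520\sqrt n\,\lambda)\le N$, so that the failure probability in Claim 1 is at most $\delta/2$. If $\nu<\nu_0$, then $\lambda$ is bounded below, and the proposition follows from $l_g\le1$ and $\Delta\le\sqrt n$.

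Otherwise let $L^\circ\le l_g$ be the supremum of the $\nu$-detectable levels, with $L^\circ=0$ if there are none. This number is deterministic. If $L^\circ>0$, apply Claim 1 along a nondecreasing sequence of detectable levels tending to $L^\circ$. The corresponding events are nested. So with probability at least $1-\delta/2$ we have $l^*\ge L^\circ$ for all labels, and this is trivial if $L^\circ=0$.

Every $L>L^\circ$ satisfies (12) and (13), either by the arguments above or because $L\ge l_g$. By continuity, so does $L^\circ$. The left sides of (12) and (13) are nonincreasing in $L$, so both bounds hold at $l^*$. Substituting the values of $\nu$ and $\kappa$, and undoing the scaling, proves Proposition 1. ∎
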